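# Instance-Optimal Regret Bounds for Bandit Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit combinatorial optimization, a player repeatedly picks an action from a set $\mathcal A\subseteq\{0,1\}^d$ of vectors with $k$ ones and observes only its total loss. Ito et al. [12] proved a regret lower bound of $\Omega(\sqrt{dk^3T})$ over $T$ rounds for three symmetric families of action sets, a factor $\sqrt{\log(ed/k)}$ below the general upper bound. We replace these bounds by bounds that depend on the individual action set and match up to universal constants, for horizons above a fixed polynomial in $d$. We define a quantity $\Phi(\mathcal A)\le\sqrt{dk}$ by a concave program and prove that the minimax regret is $O(k\Phi\sqrt T)$ for every action set. We prove matching lower bounds with binary losses in two settings. Against adaptive environments, they hold for a class of totally unimodular systems that includes the perfect matchings of any bipartite graph and the paths of any layered network. Against i.i.d. losses, they hold for the bases of any matroid. In particular, the worst-case rate is $\Theta(\sqrt{dk^3T})$ for $k\le d/2$.

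## 1 Introduction

The player is given a horizon $T$ and an action set $\mathcal A\subseteq\{a\in\{0,1\}^d:\|a\|_1=k\}$ with $|\mathcal A|\ge2$. In round $t$, the environment selects $\ell_t\in[0,1]^d$ while the player selects $a_t\in\mathcal A$. The player then sees only $\ell_t^\top a_t$. The regret is

$$R_T=\max_{a\in\mathcal A}\mathbf E\Big[\sum_{t=1}^T\ell_t^\top(a_t-a)\Big].$$

An *oblivious* environment fixes its losses in advance, and an *adaptive* one may use the earlier actions. We write $\mathcal R_T^{\rm obl}\le\mathcal R_T$ for the two minimax values of $R_T$.

Exponential weights gives $\mathcal R_T=O(k\sqrt{dT\log|\mathcal A|})=O(\sqrt{dk^3T\log(ed/k)})$ [4, 6]. Cohen et al. [8] showed that correlated losses force regret $\Omega(\sqrt{dk^3T/\log T})$. Ito et al. [12] raised this to $\Omega(\sqrt{dk^3T})$ for multitask bandits with equal tasks, for rankings on complete bipartite graphs, and for multiple-play bandits with $k\le d/2$. These proofs use the symmetry of the action set. They leave three questions.

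**Q. 1** What is the exact order of the regret on a given action set, such as the rankings allowed by an arbitrary bipartite graph?

**Q. 2** How much regret can i.i.d. binary losses force when the tasks are unequal, or when $k$ is close to $d$?

**Q. 3** Does any action set require the factor $\sqrt{\log(ed/k)}$? This is the open problem at the end of [12].

## 2 Main Results

Throughout, we assume $T\ge C_0d^9$ for a sufficiently large universal constant $C_0$. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide only universal constants. We write $|u|_Q^2=u^\top Qu$.

A *feature* is an affine function that takes values in $\{0,1\}$ on $\mathcal A$. Fix a finite family $(f_e)_{e\in F}$ of features that includes the $d$ coordinates. Call $J\subseteq F$ a *chart* if $x\mapsto(f_e(x))_{e\in J}$ is a bijection from the affine hull of $\mathcal A$ to $\mathbb R^J$. With $P=\operatorname{conv}\mathcal A$, define

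$$\Phi=\max_{x\in P}\ \min_{J\text{ a chart}}\ \sum_{e\in J}\sqrt{f_e(x)(1-f_e(x))}. \tag{1}$$

Charts are the bases of a linear matroid. The inner problem is therefore solved greedily, and the outer problem is concave. A chart made of coordinates shows that $\Phi\le\sqrt{dk}$. The midpoint of two actions shows that $\Phi\ge1/2$.

**Table 1:** Bounds on the minimax regret.

| Action set | Earlier bound | This paper |
|---|---|---|
| Arbitrary | $O(\sqrt{dk^3T\log(ed/k)})$ [4, 6] | $O(k\Phi\sqrt T)$ |
| Unimodular | $\Omega(\sqrt{dk^3T})$ on symmetric families [12] | $\Theta(k\Phi\sqrt T)$ on each set (adaptive) |
| Matroid bases | $\Omega(\sqrt{dk^3T})$ for equal tasks [12] | $\Theta(k\Phi\sqrt T)$ on each set (i.i.d.) |
| Multiple-play | $\Omega((1-k/d)^2\sqrt{dk^3T})$ [12] | $\Theta(\sqrt{(d-k)k^3T})$ (i.i.d.) |

**Theorem 1** (every action set). *For every $\mathcal A$ and $F$, we have $\mathcal R_T=O(k\Phi\sqrt T)$.*

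Call $\mathcal A$ *unimodular* if $\mathcal A=\{a\in\mathbb Z^d:b\le Ba\le b'\}$, where $B$ is totally unimodular, $b$ and $b'$ are integral, $b'-b$ has entries in $\{0,1\}$, and the system includes $0\le a\le1$. For such a set, we take the features $f_e(a)=B_ea-b_e$ given by the rows $B_e$. All three families in [12] are unimodular.

**Theorem 2** (unimodular sets). *If $\mathcal A$ is unimodular, then $\mathcal R_T=\Theta(k\Phi\sqrt T)$. The lower bound holds with losses in $\{0,1\}^d$.*

This answers **Q. 1** for unimodular sets and adaptive environments. Consider the perfect matchings of a connected bipartite graph, or the source–sink paths of a layered network, and suppose that every edge belongs to some action. The charts consisting of edges are then the complements of spanning trees. The minimax regret is thus of order

$$k\sqrt T\ \max_{x\in P}\ \min_{\text{spanning tree }\mathcal T}\ \sum_{e\notin\mathcal T}\sqrt{x_e(1-x_e)}.$$

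For example, unrestricted rankings of $k$ items have regret $\Theta(k^{5/2}\sqrt T)$. If item $i$ may only take positions up to $i+1$, then $d$ is still of order $k^2$, but the regret becomes $\Theta(k^2\sqrt{T\log k})$. Section 4.5 gives the calculation.

**Theorem 3** (matroids). *If $\mathcal A$ is the set of bases of a matroid, then $\mathcal R_T^{\rm obl}$ and $\mathcal R_T$ are both*

$$\Theta\Big(k\sqrt T\,\max_{x\in P}\sum_{i=1}^d\sqrt{x_i(1-x_i)}\Big)=\Theta(k\Phi\sqrt T).$$

*The lower bound holds with i.i.d. losses in $\{0,1\}^d$.*

This answers **Q. 2**. For $k$ tasks with $n_1,\dots,n_k\ge2$ arms, the rate is $\Theta(k\sum_j\sqrt{n_jT})$. For multiple-play bandits it is $\Theta(\sqrt{(d-k)k^3T})$, which exceeds the bound of [12, Theorem 2] by a factor of order $(d/(d-k))^{3/2}$. Since $\Phi\le\sqrt{dk}$, Theorems 1 and 3 also answer **Q. 3** in our range of horizons.

**Corollary 1.** *For $k\le d/2$, the largest minimax regret over all action sets is $\Theta(\sqrt{dk^3T})$, for both oblivious and adaptive environments.*

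For Theorem 2, the environment hides a point near a maximizer of a smoothed version of (1). It subtracts the player's current estimate of this point from the losses, which turns regret into squared estimation error. Total unimodularity guarantees enough volume in which to hide the point.

For Theorem 1, we bound the regret of Thompson sampling by the singular values of a cross-covariance matrix. The usual entropy argument controls only the sum of their squares. We control each singular value separately by feeding the player's observations into a discrete Gaussian distribution on $\mathbb Z^d$.

## 3 Related Work

The logarithm was removed for $k=1$ by Audibert and Bubeck [1], and for semi-bandit feedback by Audibert et al. [2], using potentials such as $\sum_i\sqrt{x_i}$. Ito et al. [13] use related potentials for shortest paths and Markov decision processes with aggregate feedback, through estimators that exploit the path structure. Maiti et al. [16] give efficient algorithms for paths and, up to logarithms, the rate for unequal tasks. Theorem 1 requires no structure in the action set.

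Bacchiocchi et al. [3] show that a factor $\sqrt{\log|\mathcal A|}$ is necessary for multiple-play bandits when the environment is adaptive and the comparator is chosen after the realized play. In $R_T$, the maximum is outside the expectation, so their result is consistent with ours.

Our lower bounds use the correlated noise of [8]. The base distribution in Section 4.1 is that of [12], with a different perturbation. Bounding mutual information through quantization follows Yang and Barron [19].

Our upper bound starts from the information-theoretic analysis of Russo and Van Roy [17] and the minimax reduction of [5, 15]. Its auxiliary process is a form of Eldan's stochastic localization [11], described through Gaussian observations as in [10]. The vector that we track is, up to a linear map, the logarithmic gradient of the periodic Gaussian function, which is used for lattice decoding in [9].

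## 4 Lower Bounds

This section proves the lower bounds in Theorems 2 and 3. Their upper bounds follow from Theorem 1.

### 4.1 Construction of the loss distribution

**Lemma 1.** *For $\|\theta\|_1\le1$, there is a distribution on $\{0,1\}^d$ with mean $\frac12\mathbf 1+\theta/6$ under which $\ell^\top a$ has law $\nu_{\theta^\top a}$ for every $a\in\mathcal A$. The laws $\nu_s$ satisfy $\mathrm{KL}(\nu_s\|\nu_{s'})\le(s-s')^2/k^2$ for $s,s'\in[-1,1]$.*

*Proof.* Let $Z$ be uniform on $[0,1]$, and let the $\ell_i$ be conditionally independent Bernoulli$(Z)$ variables. Reweight this law by $1+\sum_i\theta_i(\ell_i-Z)\ge0$. The formula for the mean follows from $\mathbf E[Z(1-Z)]=1/6$.

Before reweighting, $\ell^\top a$ is uniform on $\{0,\dots,k\}$. Given $\ell^\top a=j$, the mean of $\ell_i-Z$ is $a_i(\frac jk-\frac{j+1}{k+2})$. Hence

$$\nu_s(j)=\frac1{k+1}\Big(1+s\,\frac{2j-k}{k(k+2)}\Big).$$

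The coefficient of $s$ in the parentheses is at most $1/(k+2)$ in absolute value. The $\chi^2$ divergence, which dominates KL, is therefore at most $(s-s')^2/((k+1)(k+2))$. ∎

Fix $x\in P$. For $\|\zeta\|_\infty\le16d^2$, let $D_\zeta$ be the distribution of Lemma 1 with

$$\theta=-\frac k{\sqrt T}\Big(\zeta-\frac{\zeta^\top x}{k}\mathbf 1\Big).$$

This is allowed because $\|\theta\|_1\le32d^4/\sqrt T\le1$. For $a\in\mathcal A$ and $y\in P$, we have

$$\mathbf E_{D_\zeta}[\ell^\top(a-y)]=\frac{k}{6\sqrt T}\,\zeta^\top(y-a),\qquad \mathrm{KL}_a(\zeta,\zeta')\le\frac{((\zeta-\zeta')^\top(a-x))^2}{T}, \tag{2}$$

where $\mathrm{KL}_a$ compares the laws of $\ell^\top a$. For arbitrary $\zeta'$, define the observation law by clipping its parameter $s'$ to $[-1,1]$. The KL bound remains valid.

### 4.2 Choice of the reference point

Let $\delta\in(\frac1{16d},\frac1{8d}]$ be a power of two, and put

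$$v_e(x)=f_e(x)(1-f_e(x)),\qquad \omega_e(x)=\sqrt{v_e(x)+\delta^2}.$$

Each $\omega_e$ is smooth and concave on $P$. For Theorem 2, let $(x,\alpha)$ be a saddle point of $\sum_e\alpha_e\omega_e(x)$, maximized over $P$ and minimized over the convex hull of the indicator vectors of charts. For Theorem 3, use only the coordinate features, set $\alpha_e=1$, and let $x$ maximize the same sum.

In both cases, we omit the argument $x$ and write $W=\sum_e\alpha_e\omega_e$. Then $W\ge\Phi\ge1/2$ and $\sum_e\alpha_e\le d$. Call $e$ *heavy* if $\omega_e>2\delta$. Heavy features satisfy

$$v_e\ge\tfrac34\omega_e^2,\qquad \omega_e^{-1}\le8d,\qquad \sum_{e\text{ heavy}}\alpha_e\omega_e\ge W/2. \tag{3}$$

For a given player and environment, let $\bar n_e=T^{-1}\sum_t\mathbf E(f_e(a_t)-f_e(x))^2$.

**Lemma 2.** *For every player and environment, $\sum_e\alpha_e\bar n_e/\omega_e\le W$.*

*Proof.* For $a\in\mathcal A$, the value $f_e(a)$ is binary, so

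$$(f_e(a)-f_e(x))^2=v_e+(1-2f_e(x))(f_e(a)-f_e(x)).$$

Multiply by $\alpha_e/\omega_e$ and sum. The first terms contribute at most $W$. The second terms give twice the derivative of $\sum_e\alpha_e\omega_e$ in the direction $a-x$, which is nonpositive. ∎

### 4.3 Lower bound for unimodular action sets

We use the Hoffman–Kruskal theorem [18, Chapter 19]: a polytope defined by a totally unimodular matrix and integral bounds has integral vertices. In particular, $P=\{y:b\le By\le b'\}$.

**The hidden point.** Partition the heavy features into levels $F_j=\{e:2^{-j-1}<\omega_e\le2^{-j}\}$. For each of these finitely many levels $j\ge0$, define

$$V_j=\{z:B_ez=0\text{ for all }e\notin F_{\le j}\},\qquad r_j=\dim V_j,\qquad m_j=r_j-r_{j-1},$$

with $r_{-1}=0$. The rows that are constant on $P$ cut out its affine hull and are not heavy. Thus $V_j$ is parallel to that hull.

The vector $\alpha$ is an average of charts of minimum $\omega$-weight. Let $J$ be one of them. By the greedy property, the elements of $J$ outside $F_{\le j}$ span, in the matroid of charts, all features outside $F_{\le j}$. Hence the rows in $J\cap F_{\le j}$ are coordinates on $V_j$. It follows that

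$$|J\cap F_j|=\sum_{e\in F_j}\alpha_e=m_j,\qquad \frac W2\le\sum_j2^{-j}m_j\le2W,\qquad \sum_j2^{-j}r_j\le4W. \tag{4}$$

Let $\mathcal D_j=\{z\in V_j:\|Bz\|_\infty\le1\}$. For $z\in V_j$, Hoffman–Kruskal gives an integer vector $u$ with $\lfloor Bz\rfloor\le Bu\le\lceil Bz\rceil$. Then $u\in V_j$ and $z-u\in\mathcal D_j$. In the coordinates $J\cap F_{\le j}$, integer translates of $\mathcal D_j$ therefore cover the space, so its volume is at least one.

Draw $u_j$ uniformly from $\mathcal D_j$, independently over $j$. Its $r_j$ coordinates have joint differential entropy at least zero, and each lies in $[-1,1]$. Thus, when $m_j>0$,

$$h(B_{J\cap F_j}u_j)\ge-r_j\log2. \tag{5}$$

Set $z=\frac18\sum_j4^{-j}u_j$. For $e\in F_i$, we have $|B_ez|\le4^{-i}/6\le\frac23\omega_e^2\le v_e$. All rows that are not heavy vanish on $z$. Consequently, $x+z\in P$.

**The environment.** Let $\hat z_t$ be the posterior mean of $z$ given the actions and observations before round $t$. Draw $\ell_t$ from $D_{\zeta_t}$, where

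$$\zeta_t=G(z-\hat z_t),\qquad G=\sum_{e\text{ heavy}}\alpha_e\omega_e^{-3}B_e^\top B_e.$$

The entries of $B$ are in $\{0,\pm1\}$, so (3) gives $\|\zeta_t\|_\infty\le16d^2$.

Given the past, $a_t$ is independent of $z$, and $\zeta_t$ has mean zero. Use (2) with the comparator $x+z$ and average over $z$. Since the mean squared error does not increase with time,

$$\mathbf E[R_T]\ge\frac{k}{6\sqrt T}\sum_t\mathbf E|z-\hat z_t|_G^2\ge\frac{k\sqrt T}{6}\,\mathbf E|z-\hat z_{T+1}|_G^2. \tag{6}$$

**Information about one level.** Let $\mathcal H$ be the full history of actions and observations, and set $I_j=I(u_j;\mathcal H\mid(u_i)_{i\ne j})$. Equip $V_j$ with the Euclidean norm $\|u\|_j^2=\sum_{e\in F_{\le j}}\alpha_e(B_eu)^2$. Then $\|u_j\|_j^2\le r_j$.

In an orthonormal basis, round each coordinate of $u_j$ independently and without bias to an adjacent integer. Call the result $u'$. Its conditional covariance is at most the identity, and its entropy satisfies

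$$H(u')\le\mathbf E\|u'\|_j^2+r_j\log\sum_{i\in\mathbb Z}e^{-i^2}\le3r_j.$$

Now $I_j\le H(u')+I(u_j;\mathcal H\mid u',(u_i)_{i\ne j})$. The last term is at most the expected KL divergence from the true law of $\mathcal H$ to the law with $u'$ in place of $u_j$. In both laws, $\hat z_t$ is the same function of the past.

By Cauchy–Schwarz, the functional $u\mapsto u^\top G(a-x)$ on $V_j$ has squared dual norm at most $\sum_{e\in F_{\le j}}\alpha_e\omega_e^{-6}(B_e(a-x))^2$. The rounding is conditionally independent of the play. The chain rule and (2) therefore give

$$I_j\le3r_j+16^{-j}\sum_{e\in F_{\le j}}\alpha_e\omega_e^{-6}\bar n_e.$$

For $e\in F_i$, we have $\sum_{j\ge i}32^{-j}\lesssim\omega_e^5$. By (4) and Lemma 2,

$$\sum_j2^{-j}(r_j+I_j)\lesssim W. \tag{7}$$

**The remaining error.** Reveal all $u_i$ with $i\ne j$, which can only reduce the estimation error. Gaussians maximize entropy for a given second moment, so (5) implies

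$$\mathbf E\|B_{J\cap F_j}(z-\hat z_{T+1})\|_2^2\gtrsim16^{-j}m_j\exp\big(-2(r_j+I_j)/m_j\big).$$

We have $\omega_e^{-3}\ge8^j$ on $F_j$. Summing over levels and averaging over the charts that make up $\alpha$ yields

$$\mathbf E|z-\hat z_{T+1}|_G^2\gtrsim\sum_{j:m_j>0}2^{-j}m_j\exp\big(-2(r_j+I_j)/m_j\big)\gtrsim W.$$

The last step is Jensen's inequality with weights proportional to $2^{-j}m_j$, together with (4) and (7). By (6), some value of $z$ forces regret $\Omega(kW\sqrt T)$. ∎

### 4.4 Lower bound for matroids

Let $\varepsilon=1/16$. Independently for each heavy $e$, let $\chi_e$ equal $+1$ or $-1$ with probability $v_e/4$ each, and zero otherwise. Put $\zeta_e=\varepsilon\chi_e/\omega_e$ on heavy coordinates and $\zeta_e=0$ elsewhere. Draw all losses independently from $D_\zeta$. With $\bar a=T^{-1}\sum_ta_t$, equation (2) gives

$$\mathbf E[R_T]=\frac{k\sqrt T}{6}\Big(\mathbf E\max_{a\in\mathcal A}\zeta^\top a-\mathbf E\,\zeta^\top\bar a\Big). \tag{8}$$

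We use the following consequence of matroid contention resolution [7]. Suppose that $p/\beta$ lies in the independence polytope of a matroid, where $0<\beta\le1$. Let a random set contain each $e$ independently with probability $p_e$. For nonnegative weights $w$, its heaviest independent subset has expected weight at least $\frac{1-e^{-\beta}}{\beta}w^\top p$. For $\beta=1/4$, the factor exceeds $7/8$.

Let $R^\pm=\{e:\chi_e=\pm1\}$, with weights $\varepsilon/\omega_e$. A base maximizing $\zeta^\top a$ contains a heaviest independent subset of $R^+$. Its complement contains a heaviest subset of $R^-$ that is independent in the dual matroid. Since $v_e\le x_e$ and $v_e\le1-x_e$, the quoted result applies to both sets. By (3),

$$\mathbf E\max_a\zeta^\top a\ge\Big(\frac78+\frac78-1\Big)\sum_{e\text{ heavy}}\frac{\varepsilon v_e}{4\omega_e}\ge\frac{9\varepsilon W}{128}.$$

Since $\Pr(\chi_e=0)\ge1/2$, the chain rule and (2) bound the KL divergence from the history under $\chi_e=0$ to that under either sign by $2\varepsilon^2\bar n_e/\omega_e^2$. Pinsker's inequality then gives

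$$\mathbf E[\zeta_e\bar a_e]\le\frac{\varepsilon v_e}{4\omega_e}\cdot\frac{2\varepsilon\sqrt{\bar n_e}}{\omega_e}\le\frac{\varepsilon^2}{2}\sqrt{\bar n_e}.$$

By Cauchy–Schwarz and Lemma 2, the sum over $e$ is at most $\varepsilon^2W/2=4\varepsilon W/128$. Hence (8) is $\Omega(kW\sqrt T)$. Finally, $W\ge\max_{y\in P}\sum_i\sqrt{y_i(1-y_i)}\ge\Phi$. ∎

### 4.5 A restricted ranking problem

Permutations with $\sigma(i)\le i+1$ correspond to partitions of $[k]$ into intervals, each of which is shifted cyclically. For $j\le i$, the edge $(i,j)$ is used exactly when $[j,i]$ is a block. These edges contain a chart, and $\sum_{j\le i}(i-j+1)x_{ij}=k$. Cauchy–Schwarz gives $\Phi\le k\sqrt{1+\log k}$.

For the converse, let $L=\sum_{l\le k/2}1/l$. With probability $1/2$, choose the identity. Otherwise choose $l\le k/2$ with probability $1/(lL)$, and cut $[k]$ every $l$ positions with a uniform offset. Each interval of length $2\le l\le k/2$ then has $1/(2l^2L)\le x_{ij}\le1/2$, so it contributes at least $1/(2l\sqrt L)$ to (1).

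There are at least $k/2$ intervals of each such length, and a spanning tree removes fewer than $2k$ edges. Thus $\Phi\ge k(L-3)/(4\sqrt L)$, and $\Phi=\Theta(k\sqrt{\log k})$.

## 5 Upper Bound

### 5.1 Reduction to Thompson sampling

Let the player retain only a bit $y_t$ with mean $\ell_t^\top a_t/k$. There are finitely many deterministic policies based on such bits. By the minimax theorem, it suffices to bound $\mathbf E\sum_t\ell_t^\top(a_t-A)$ under any known, finitely supported prior on pairs consisting of a deterministic adaptive environment and a comparator $A\in\mathcal A$.

Choose a chart $J$ attaining the minimum in (1) at $\mathbf EA$. Replace $f_e$ by $1-f_e$ where necessary, so that $\mathbf Ef_e(A)\le1/2$. Represent each action by $(1,(f_e(a))_{e\in J})$, and divide the losses by $k$. The new dimension is at most $d$, and we denote it by $d$ again. The actions are now binary vectors spanning $\mathbb R^d$, and the losses are linear with $\ell_t^\top a\in[0,1]$.

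Let $w_i=\mathbf EA_i+d^{-2}$, with coordinates ordered so that $w_1\ge\dots\ge w_d$. Then

$$1\le\Psi:=\sum_i\sqrt{w_i}\le2+\sqrt2\,\Phi\le6\Phi.$$

It remains to obtain Bayesian regret $O(\Psi\sqrt T)$.

Let $\pi_0$ be a distribution on actions maximizing the determinant of $\Sigma_0=\mathbf E_{a\sim\pi_0}[aa^\top]$. The Kiefer–Wolfowitz theorem [14] gives $a^\top\Sigma_0^{-1}a\le d$ for every action. Comparison with the uniform distribution on $d$ linearly independent actions gives $\det\Sigma_0\ge d^{-d}$, because their determinant is a nonzero integer.

In each round, sample from $\pi_0$ with probability $\gamma=T^{-1/2}$. Otherwise sample from the posterior law of $A$. With $\mathcal F_t$ denoting the history of actions and bits, define

$$Z=(1-\gamma)AA^\top+\gamma\Sigma_0,\qquad S_t=\mathbf E[Z\mid\mathcal F_{t-1}],$$

$$C_t=\operatorname{Cov}(A,\ell_t\mid\mathcal F_{t-1}),\qquad N_t=S_t^{-1/2}C_tS_t^{1/2}.$$

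Thus $S_t$ is the conditional second moment of $a_t$, $\mathbf EZ_{ii}\le w_i$, and $a^\top S_t^{-1}a\le d\sqrt T$ for every action. The innovation $\xi_t=y_t-\mathbf E[y_t\mid\mathcal F_{t-1},a_t]$ satisfies

$$|\xi_t|\le1,\qquad \mathbf E[\xi_tA\mid\mathcal F_{t-1},a_t]=C_ta_t. \tag{9}$$

Write $\sigma_r$ for the $r$-th largest singular value.

**Lemma 3.** *The Bayesian regret is at most $\sqrt T+\sum_{t,r}\mathbf E\sigma_r(N_t)$. Moreover, $\sum_t\mathbf E\|N_t\|_F^2\le\min\{d,2\Psi\}$.*

*Proof.* The conditional regret in round $t$ is at most $\gamma-\operatorname{tr}C_t=\gamma-\operatorname{tr}N_t$. This gives the first claim.

Condition on $\mathcal F_{t-1}$ and $a_t$. The second moment of $A$ is at most $2S_t$. By (9), Cauchy–Schwarz and Pinsker's inequality,

$$\|S_t^{-1/2}C_ta_t\|_2^2\le2\,\mathbf E\big[\mathbf E[\xi_t\mid A]^2\big]\le I(A;y_t).$$

The average of the left side over $a_t$ is $\|N_t\|_F^2$. The chain rule bounds the sum by $H(A)$. Finally, $H(A_i)\le\min\{1,2\sqrt{w_i}\}$. ∎

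### 5.2 A bound for each singular value

For $z,m>0$, define

$$q(z)=\min\{z^2,\sqrt z\},\qquad \kappa(m)=\sum_iq(i/m)w_i.$$

The weights in $\kappa(m)$ discount roughly the $m$ largest coordinates.

**Lemma 4.** *There is a universal $c_0\in(0,1]$ with the following property. For $r\in[d]$ and $1\le K\le2d$, let*

$$s(r,K)=\sqrt{\frac{K\,\kappa(c_0rK^{-2/3})}{rT}}.$$

*Then $\sum_t\Pr[\sigma_r(N_t)\ge s(r,K)]\le2^{14}T/K$.*

Appendix B proves this lemma using the process constructed in Appendix A.

### 5.3 Proof of Theorem 1

Grouping the coordinates dyadically gives

$$\sqrt{\kappa(m)}\le\sum_{l:2^l\le d}\sqrt{2^lw_{2^l}\,q(2^{l+1}/m)}.$$

Since $\int_0^\infty\sqrt{q(c/m)/m}\,dm=6\sqrt c$, we obtain

$$\int_0^\infty\sqrt{\kappa(m)/m}\,dm\lesssim\sum_l2^l\sqrt{w_{2^l}}\le2\Psi.$$

The function $\kappa$ is nonincreasing. Comparing a sum with this integral therefore gives

$$\sum_{r=1}^ds(r,K)\lesssim K^{5/6}\,\Psi/\sqrt T. \tag{10}$$

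Let $\tau$ be an independent uniform round, and choose $j^*$ with $d\le2^{j^*}\le2d$. Split $\sigma_r(N_\tau)$ at the increasing thresholds $s(r,2^j)$. Apply Lemma 4 at each threshold, and use Cauchy–Schwarz above the last one. This gives

$$\mathbf E\sigma_r(N_\tau)\lesssim\sum_{j=0}^{j^*}2^{-j}s(r,2^j)+\sqrt{\mathbf E\sigma_r(N_\tau)^2/d}.$$

Summing over $r$ and applying (10) and Lemma 3 yields

$$\sum_r\mathbf E\sigma_r(N_\tau)\lesssim\frac{\Psi}{\sqrt T}\sum_{j\ge0}2^{-j/6}+\sqrt{\frac{2\Psi}{T}}\lesssim\frac{\Psi}{\sqrt T}.$$

By Lemma 3, the Bayesian regret is $O(\Psi\sqrt T)$. Restoring the factor $k$ proves Theorem 1. ∎

## 6 Conclusion

The quantity $k\Phi\sqrt T$ bounds the minimax regret of every action set. It gives the exact order for unimodular sets against adaptive environments, and for matroids against i.i.d. losses. The gap left in [12] closes as a special case.

These results require $T\ge C_0d^9$, an exponent we have not optimized. The player is obtained by minimax duality, so we do not obtain an efficient algorithm. Theorem 2 makes no claim about oblivious environments. A constant-factor characterization for arbitrary action sets remains open.

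## A A Discrete Gaussian Process

This process is used only in the analysis. We first need a bounded odd function that is nearly linear at zero. Let

$$\phi(w)=\tfrac1{30}(45\sin w-9\sin2w+\sin3w).$$

Then $\phi'(w)=1-\frac25(1-\cos w)^3$, so

$$|\phi'(w)-1|\le w^6,\qquad |\phi(w)-w|\le|w|^7. \tag{11}$$

Define $\tilde\phi$ by multiplying the coefficient of $\sin jw$ by $e^{j^2/2}$. Then $|\tilde\phi|\le8$. For a standard normal variable $g$, we have $\mathbf E\tilde\phi(w+g)=\phi(w)$ and $\mathbf E[g\tilde\phi(w+g)]=\phi'(w)$.

Fix $Q_0\succ0$, and let $\mu_0(u)\propto e^{-|u|_{Q_0}^2/2}$ on $\mathbb Z^d$. We generate auxiliary vectors $Y_t\in\mathbb R^{d+1}$ and write $\mathcal G_t=\mathcal F_t\vee\sigma(Y_1,\dots,Y_t)$.

In round $t$, choose a bounded matrix $M_t\succeq0$ determined by $\mathcal G_{t-1}$, and a bounded vector $v_t$ determined by $(\mathcal G_{t-1},a_t)$. Let $L_t$ have first row $v_t^\top$ and remaining rows $M_t^{1/2}$. With $\mathfrak n$ the standard Gaussian density, define

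$$p_t(Y)=\sum_u\mu_{t-1}(u)\,\mathfrak n(Y-L_tu),\qquad \psi_t(Y)=\frac18\sum_{u'}\mu_{t-1}(u')\,\tilde\phi(Y^{(1)}-v_t^\top u'),$$

where $Y^{(1)}$ is the first coordinate. We have $|\psi_t|\le1$. Also $\int\psi_tp_t=0$, because $\phi$ is odd.

Using fresh randomness, draw $Y_t$ with density $(1+\xi_t\psi_t)p_t$, and set

$$\mu_t(u)=\frac{\mu_{t-1}(u)\,\mathfrak n(Y_t-L_tu)}{p_t(Y_t)},\qquad Q_t=Q_{t-1}+M_t+v_tv_t^\top.$$

The auxiliary vectors are randomized functions of the player's history and do not affect the play. Conditioning on $\mathcal G_{t-1}$ in place of $\mathcal F_{t-1}$ therefore leaves the law of $(A,\ell_t,a_t,y_t)$ unchanged. In particular, $Y_t$ has density $p_t$ given $(\mathcal G_{t-1},a_t)$.

Let $\langle\cdot\rangle_t$ denote the average over $X=u-u'$, with $u,u'$ drawn independently from $\mu_{t-1}$. Define the *gain*

$$\Delta_t=\frac18(C_ta_t)^\top\Big(v_t\langle\phi'(v_t^\top X)\rangle_t-\frac12Q_{t-1}\langle X\phi(v_t^\top X)\rangle_t\Big).$$

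**Lemma 5.** *If $\rho\ge2\log\sum_{u\in\mathbb Z^d}e^{-|u|_{Q_0}^2/8}$, then:*

1. $\sum_t\mathbf E\Delta_t\le\frac12\mathbf E|A|_{Q_T}^2$;
2. $\mathbf E\langle\exp(|X|_{Q_{t-1}}^2/16)\rangle_t\le e^\rho$ *for every $t$*;
3. $\sum_t\mathbf E\langle\min\{1,|X|_{M_t}^2\}\rangle_t\le9\rho$.

*Proof of 1.* We have $\mu_t(u)\propto\exp(\zeta_t^\top u-|u|_{Q_t}^2/2)$, where $\zeta_t=\sum_{j\le t}L_j^\top Y_j$. Let $\bar u_t$ be the mean of $\mu_t$, and put $\lambda_t=\zeta_t-Q_t\bar u_t$. These vectors are integrable because $\mathbf E\mu_t=\mu_0$, and $\lambda_0=0$.

Translation by $a\in\mathbb Z^d$ permutes the lattice. Jensen's inequality therefore gives

$$\lambda_t^\top a-\tfrac12|a|_{Q_t}^2=\sum_u\mu_t(u)\log\frac{\mu_t(u+a)}{\mu_t(u)}\le0. \tag{12}$$

Represent $p_t$ as the law of $Y=L_tu+g$, with $u\sim\mu_{t-1}$ and $g$ an independent standard Gaussian vector. Then $\lambda_t-\lambda_{t-1}=\Lambda(Y_t)$, where

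$$\Lambda(Y)=\mathbf E[L_t^\top g-Q_{t-1}(u-\bar u_{t-1})\mid Y].$$

In particular, $\int\Lambda p_t=0$. The two identities for $\tilde\phi$, followed by symmetrization in $u$ and $u'$, give

$$8\int\Lambda\psi_tp_t=v_t\langle\phi'(v_t^\top X)\rangle_t-\tfrac12Q_{t-1}\langle X\phi(v_t^\top X)\rangle_t.$$

By (9), $\mathbf E[A^\top(\lambda_t-\lambda_{t-1})\mid\mathcal G_{t-1},a_t]=\Delta_t$. Sum over $t$ and apply (12) at time $T$ with $a=A$.

*Proof of 2.* Define

$$\Xi_t=\sum_{u,u'}\sqrt{\mu_t(u)\mu_t(u')}\,e^{|u-u'|_{Q_t}^2/16}.$$

Given $(\mathcal G_{t-1},a_t)$, the square root has mean $\sqrt{\mu_{t-1}(u)\mu_{t-1}(u')}\,e^{-\|L_t(u-u')\|_2^2/8}$. Hence $\Xi_t$ is a supermartingale.

The inequalities $\mu_0(u)\le e^{-|u|_{Q_0}^2/2}$ and $|u-u'|_{Q_0}^2\le2|u|_{Q_0}^2+2|u'|_{Q_0}^2$ give $\Xi_0\le e^\rho$. The average in claim 2 is at most $\Xi_{t-1}$.

*Proof of 3.* By Jensen's inequality, $H(\mu_0)\le2\log\sum_u\sqrt{\mu_0(u)}\le\log\Xi_0\le\rho$.

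Put $\mathfrak n_u=\mathfrak n(\cdot-L_tu)$. The conditional expected decrease in the entropy of $\mu$ in round $t$ is

$$\mathbf E_u\mathrm{KL}(\mathfrak n_u\|p_t)\ge\mathbf E_u\|\sqrt{\mathfrak n_u}-\sqrt{p_t}\|_{L^2}^2\ge\tfrac12\mathbf E_{u,u'}\|\sqrt{\mathfrak n_u}-\sqrt{\mathfrak n_{u'}}\|_{L^2}^2.$$

The right side equals $\langle1-e^{-\|L_tX\|_2^2/8}\rangle_t$, which is at least $\frac19\langle\min\{1,|X|_{M_t}^2\}\rangle_t$. Sum over $t$. ∎

## B Proof of Lemma 4

**Parameters.** Write $m=c_0rK^{-2/3}$, $\kappa=\kappa(m)$, $s=s(r,K)$ and $\eta=s/128$. Thus $\eta^2r=2^{-14}K\kappa/T$. Take $Q_0=\operatorname{diag}(q(i/m))$. Since $c_0/(2d)\le m\le d$, we have $Q_0\succeq d^{-2}I$ and $d^{-2}\le\kappa\lesssim d^2$.

The function $z\mapsto\log\sum_{j\in\mathbb Z}e^{-q(z)j^2/8}$ is decreasing, integrable on $(0,\infty)$, and $O(z^{-2})$. Indeed, it grows logarithmically at zero and is $O(e^{-\sqrt z/8})$ at infinity. Summing its values at $z=i/m$ shows that Lemma 5 applies with

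$$\rho=C_1\min\{m,m^2\}$$

for a universal $C_1$ that does not depend on $c_0$. Put $g=\rho+\log K$. Then

$$Kg\rho/r^2\lesssim c_0^2,\qquad 1+g\lesssim dK^{-2/3},\qquad \rho\gtrsim d^{-2}. \tag{13}$$

The constant in the first inequality does not depend on $c_0$. We will fix $c_0$ first and $C_0$ afterwards.

**Active rounds.** Suppose that the lemma fails. Call $t$ *active* if $t\le T_0$ and $\sigma_r(N_t)\ge s$. Since $T/K\ge1$, we can choose the deterministic time $T_0$ so that the expected number $n$ of active rounds satisfies

$$2^{14}T/K\le n\le2^{15}T/K. \tag{14}$$

In an active round, let $U$ be the span of $r$ leading left singular vectors of $N_t$. Write $\Pi_U$ for the orthogonal projection onto $U$, and set

$$M_t=\eta^2S_t^{-1/2}\Pi_US_t^{-1/2}.$$

In the other rounds, set $M_t=0$. Our choice of $v_t$ below will always satisfy $\mathbf E[v_tv_t^\top\mid\mathcal G_{t-1}]\preceq M_t$. Since $\mathbf E[Z\mid\mathcal G_{t-1},a_t]=S_t$, it follows that

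$$\tfrac12\mathbf E|A|_{Q_T}^2\le\mathbf E\operatorname{tr}(Q_TZ)\le\kappa+2\eta^2rn\le5\kappa. \tag{15}$$

In particular, $\mathbf E\operatorname{tr}(Q_{t-1}S_t)\le5\kappa$ for every $t$.

Let $\delta_t=\operatorname{tr}(M_tQ_{t-1}^{-1})$ and $\bar Q_t=d^{-2}I+\sum_{j\le t}M_j\preceq Q_t$. Then $\det\bar Q_t\ge(1+\delta_t)\det\bar Q_{t-1}$. We also have $M_t\preceq\eta^2\sqrt T\,\Sigma_0^{-1}$, $\Sigma_0\preceq dI$ and $\det\Sigma_0\ge d^{-d}$. Hence

$$\sum_t\log(1+\delta_t)\le\log\det(I+d^2\eta^2T^{3/2}\Sigma_0^{-1})\le C_2\,d\log T \tag{16}$$

for a universal $C_2$.

**Good rounds.** Fix a round and omit its index, writing $Q=Q_{t-1}$. Call it *good* if it is active and satisfies all of the following:

- (a) $\operatorname{tr}(QS)\le5K\kappa$;
- (b) $\langle\exp(|X|_Q^2/16)\rangle\le e^g$;
- (c) $\langle\min\{1,|X|_M^2\}\rangle\le9K\rho/T$;
- (d) $\log(1+\delta)\le C_2Kd\log T/T$;
- (e) $\|N\|_F^2\le Kd/T$.

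These conditions are determined by $\mathcal G_{t-1}$. By Markov's inequality, Lemmas 3 and 5, and (15)–(16), each fails in at most $T/K$ rounds in expectation. Set $v_t=0$ unless $t$ is good, so that all other rounds have zero gain.

In a good round, let $\Gamma=\frac12\langle XX^\top\rangle$. Condition (b) implies $\operatorname{tr}(Q\Gamma)\le8g$ and $\langle|X|_Q^{2j}\rangle\lesssim(1+g)^j$ for $j\le4$. Condition (d) implies $\delta\lesssim Kd\log T/T$. Since $|X|_M^2\le\delta|X|_Q^2$, condition (c) gives

$$\operatorname{tr}(M\Gamma)\le\frac{9K\rho}{2T}+\frac{\delta^2}{2}\langle|X|_Q^4\rangle\le\frac{5K\rho}{T}. \tag{17}$$

For the last step, (13) shows that the second term is $O(d^7\log^2T/T)$ times $K\rho/T$. This factor is small when $T\ge C_0d^9$.

**Choice of a subspace.** A positive semidefinite form has at most $r/6$ eigenvalues above $6/r$ times its trace. Apply this fact to three forms, each time imposing at most $r/6$ linear conditions. We obtain a subspace $U'\subseteq U$ of dimension at least $r/2$ whose unit vectors $e$ satisfy

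$$|S^{1/2}e|_Q^2\le\tfrac6r\operatorname{tr}(QS),\qquad |QS^{1/2}e|_\Gamma^2\le\tfrac6r\operatorname{tr}(Q\Gamma)\,|S^{1/2}e|_Q^2,$$

$$\eta^2|S^{-1/2}e|_\Gamma^2\le\tfrac6r\operatorname{tr}(M\Gamma).$$

The second condition uses the form $Q^{1/2}\Gamma Q^{1/2}$ at the vector $Q^{1/2}S^{1/2}e$. The third uses the restriction of $\eta^2S^{-1/2}\Gamma S^{-1/2}$ to $U$. Cauchy–Schwarz and (17) now give

$$|e^\top S^{1/2}Q\Gamma S^{-1/2}e|^2\le\frac{216}{r^3\eta^2}\cdot5K\kappa\cdot8g\cdot\frac{5K\rho}{T}\lesssim\frac{Kg\rho}{r^2}.$$

By (13), we can fix $c_0$ so that the left side is at most $1/16$.

**The gain in a good round.** With $N^+$ denoting the pseudoinverse, set

$$v=\eta\,S^{-1/2}\,\Omega\,S^{-1/2}a_t,\qquad \Omega=s\,\Pi_{U'}(N^+)^\top.$$

Since $U'\subseteq U$ and $\sigma_r(N)\ge s$, we have $\|\Omega\|_{\rm op}\le1$ and $\Omega N^\top=s\Pi_{U'}$.

Write $c=C_ta_t=S^{1/2}NS^{-1/2}a_t$, and let $\mathbf E_a$ denote the conditional average over $a_t$. The vector $S^{-1/2}a_t$ has identity second moment and squared norm at most $d\sqrt T$. Therefore,

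$$\mathbf E_a[vv^\top]\preceq M,\qquad \mathbf E_a[vc^\top]=\eta s\,S^{-1/2}\Pi_{U'}S^{1/2},\qquad |v|_{Q^{-1}}^2\le\delta d\sqrt T.$$

The first of these is the property used in (15). If $\phi$ were the identity, $8\mathbf E_a\Delta_t$ would equal

$$\mathbf E_a[c^\top(I-Q\Gamma)v]=\eta s\operatorname{tr}\big((I-S^{1/2}Q\Gamma S^{-1/2})\Pi_{U'}\big)\ge\tfrac38\eta sr.$$

By (11), the error in this replacement is at most

$$\mathbf E_a\big[|c|_Q|v|_{Q^{-1}}^7\big]\,\big\langle|X|_Q^6+|X|_Q^8\big\rangle\lesssim\sqrt{\frac{K^2\kappa d}{T}}\ \sqrt\delta\ (\delta d\sqrt T)^3(1+g)^4.$$

Here we used $\mathbf E_a|c|_Q^2\le\operatorname{tr}(QS)\|N\|_F^2$ and $\mathbf E_a|v|_{Q^{-1}}^2\le\delta$. Divide by $\eta sr=K\kappa/(128T)$ and use (13). The ratio is at most a constant times

$$\kappa^{-1/2}d^{11}K^{5/6}T^{-3/2}\log^{7/2}T\ \lesssim\ d^{13}T^{-3/2}\log^{7/2}T\ \le\ T^{-1/18}\log^{7/2}T.$$

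For sufficiently large $C_0$, the error is thus at most $\eta sr/8$. Every good round then satisfies

$$\mathbf E_a\Delta_t\ge\eta sr/32=4\eta^2r.$$

**Summing the gains.** The expected number of good rounds is at least $n-5T/K$. Lemma 5 and (15) imply

$$4\eta^2r\,(n-5T/K)\le\kappa+2\eta^2rn.$$

Rearranging gives $n\le(2^{13}+10)T/K$, which contradicts (14). ∎
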